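# Solving Difference Constraints Incrementally: A Proof by One Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference constraint is an inequality $y-x\le b$ between two real variables. Ramalingam, Song, Joskowicz and Miller showed how to maintain a solution of $m$ such constraints on $n$ variables. While the system is feasible, an addition takes $O(m+n\log n)$ time and a deletion takes constant time. An addition that preserves feasibility takes $O(1+\|\Delta\|+|\Delta|\log|\Delta|)$ time, where $\Delta$ is the set of variables that change and $\|\Delta\|$ counts the constraints involving them. If the system may become infeasible, updates take $O(m+n\log n)$ amortized time.

We give a short proof of these bounds, assuming unit-cost arithmetic as they do. It analyzes the rule "repair a most violated constraint" through one invariant: the variables lowered so far can be raised by a common amount to give a solution of the old system. The proof uses no shortest paths, no rescaled edge lengths and no property of Dijkstra's algorithm. The only result it cites is the running time of a Fibonacci heap.

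## 1 Introduction

Systems of inequalities of the form $y-x\le b$ describe schedules and other timing requirements. When such a system is edited one constraint at a time, we want to know after each edit whether it has a solution, and to keep one if it does.

Ramalingam, Song, Joskowicz and Miller [11] proved that adding a constraint to a feasible system, given a solution of that system, takes $O(m+n\log n)$ time. They define a new assignment in terms of shortest-path distances and check that it is a solution. They compute it by running Dijkstra's algorithm on rescaled edge lengths, and show that the search can be confined to the variables that change. Recent treatments also go through rescaling and Dijkstra's algorithm [4, 5].

In this paper we reason directly about a loop that repairs violated constraints until none is left. If this loop stops, its output is a solution by definition. The one substantial point is that it lowers no variable twice, and a single invariant proves this. Both the feasibility test and the running time then follow. The bounds and the order of the repairs are known; the contribution is the proof.

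Section 2 fixes notation and Section 3 states the theorem. Sections 4 and 5 prove it, first for feasible systems and then in general. Section 6 compares the proof with earlier ones, and Section 7 records some consequences.

## 2 Preliminaries

An *assignment* $D$ gives a real value to each variable. It *solves* a system of constraints if it satisfies all of them, and a system is *feasible* if some assignment solves it.

**Definition 1 (Constraint Graph)** *The constraint $y-x\le b$ is identified with an edge $x\to y$ of length $b$, whose head is $y$. Loops and parallel edges are allowed. The edge* leaves *a set $S$ of variables if $x\in S$ and $y\notin S$.*

**Definition 2 (Excess)** *The* excess *of this edge under $D$ is $D(y)-D(x)-b$. The edge is* violated *if its excess is positive and* tight *if its excess is zero. To* repair *a violated edge is to subtract its excess from $D(y)$.*

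We write $D+t\mathbf 1_S$ for the result of adding $t$ to every value in $S$. Two facts are immediate from Definition 2.

**(F1)** Lowering all of $S$ by $t\ge0$ adds $t$ to the excess of each edge leaving $S$, and increases no other excess.

**(F2)** Under any assignment, the excesses around a cycle sum to minus its length. So a system with a negative cycle is infeasible.

Additions, subtractions and comparisons of reals take unit time. We use Fibonacci heaps [3], ordered by maximum. Starting from an empty heap, a sequence of at most $k$ insertions, at most $k$ extractions of the maximum and at most $a$ key increases takes $O(1+a+k\log(k+1))$ time in total, in the worst case.

## 3 The Problem

We start from a system with no constraints, or from any feasible system with a given solution. An update adds or deletes one constraint. Constraints are kept in doubly linked adjacency lists, and a deletion names its constraint by a pointer. At each update, $n$ counts the variables and $m$ counts the constraints, including the one added or deleted.

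**Theorem 1 ([11])** *One can report after each update whether the system is feasible, and maintain a solution whenever it is, within the following bounds.*

*(a) An addition to a feasible system takes $O(m+n\log n)$ worst-case time. If the system stays feasible, it takes $O(1+\|\Delta\|+|\Delta|\log|\Delta|)$ time, where $\Delta$ is the set of variables whose values change and $\|\Delta\|$ is the number of constraints involving them.*

*(b) A deletion from a feasible system takes $O(1)$ time.*

*(c) Every update, whether or not the system is feasible, takes $O(m+n\log n)$ amortized time.*

*The system is reported infeasible exactly when its constraint graph has a negative cycle.*

Other changes need no separate treatment. Changing a bound is a deletion followed by an addition. Relaxing a bound in a feasible system will change no value, and so takes constant time. A variable that occurs in no constraint can be created, with value zero, or removed in constant time.

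## 4 A Simple Algorithm

Let $D$ solve $C$, and let $e$ be a new edge $u\to v$ of length $c$. The algorithm in Figure 1 modifies $D$ in place.

```
function Enforce(C, D, e)
[1]  if e is violated then repair e
[2]  while some edge of C is violated do
         repair an edge of C of largest excess
[3]  return true if e is satisfied, and false otherwise
```

*Figure 1: Adding a constraint. The loop looks only at the old system $C$.*

### Computing a Feasible Solution

**Theorem 2** *Each edge repaired in line 2 goes from a variable already lowered to one not yet lowered. Hence no variable is lowered twice, and the loop ends with $D$ solving $C$.*

**Proof**
If $e$ is satisfied at the start, nothing changes. Otherwise let $S$ be the set of variables lowered so far. The invariant is

$$D+t\mathbf 1_S \text{ solves } C \text{ for some } t\ge 0. \tag{$*$}$$

It holds after line 1, since $v$ can be raised back.

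Suppose it holds before an iteration, and let $\varepsilon>0$ be the largest excess in $C$. The assignment $D$ comes from a solution by lowering $S$ by $t$. So, by (F1), every violated edge of $C$ leaves $S$, and $\varepsilon\le t$.

Lowering $S$ by only $t-\varepsilon$ gives $D+\varepsilon\mathbf 1_S$, and this also solves $C$. It satisfies the edges leaving $S$ because their excess under $D$ is at most $\varepsilon$, and it satisfies the others by (F1).

The iteration lowers a variable outside $S$ by $\varepsilon$ and adds it to $S$. This leaves $D+\varepsilon\mathbf 1_S$ unchanged, so $(*)$ holds again with $t=\varepsilon$. $\square$

### Checking for Feasibility

**Theorem 3** *If `Enforce` returns true, then $D$ solves $C\cup\{e\}$. If it returns false, then $C\cup\{e\}$ has a negative cycle and is infeasible.*

**Proof**
The first claim follows from Theorem 2. Suppose that $e$ is violated at the end. Then $u$ was lowered, since otherwise $e$ would have been satisfied from line 1 onward.

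By Theorem 2, an edge repaired in line 2 becomes tight and neither of its ends moves again. Follow these edges backward from $u$. Each step reaches a variable lowered earlier, so we obtain a tight path from $v$ to $u$, empty if $u=v$. Together with $e$ it forms a cycle of positive total excess. Now apply (F2). $\square$

### The Running Time

**Theorem 4** *Whatever it returns, `Enforce` can be run in $O(1+\|\Delta\|+|\Delta|\log|\Delta|)$ time, where $\Delta$ is the set of variables it lowers and $\|\Delta\|$ counts the constraints of $C\cup\{e\}$ involving them.*

**Proof**
Keep the heads of the violated edges of $C$ in a heap, each keyed by the largest excess of an edge of $C$ entering it. The heap starts empty because $D$ solves $C$.

An iteration of line 2 extracts a variable of maximum key and lowers it by that key, which satisfies all edges of $C$ entering it. Lowering a variable, in either line, increases excesses only on its outgoing edges. One scan of those edges therefore restores the heap, by insertions and key increases.

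The heap ends empty and each extraction lowers a variable. By Theorem 2 there are thus at most $|\Delta|$ insertions and $|\Delta|$ extractions, and the scans examine at most $\|\Delta\|$ edges. The bound for Fibonacci heaps gives the result. $\square$

## 5 Handling Infeasible Systems

As in [11], we divide the constraints into an accepted set $C$, solved by $D$, and a waiting set $W$, which is initially empty. As in [5], we keep $W$ in order of arrival, in a doubly linked list.

An addition appends its constraint to $W$. A deletion unlinks its constraint from $C$ or $W$. After either, we run the loop in Figure 2.

```
while W is not empty and Enforce(C, D, first(W)) do
    move first(W) from W to C
report "feasible" if W is empty, and "infeasible" otherwise
```

*Figure 2: The step that follows every update.*

**Proof of Theorem 1**
By Theorems 2 and 3, $D$ solves $C$ between calls, even after a call that fails. If the loop ends with $W$ empty, then $D$ solves the whole system, and by (F2) there is no negative cycle. Otherwise the last call failed, and Theorem 3 shows that the system has a negative cycle and is infeasible.

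If the system is feasible before an update, then $W$ is empty. An addition then makes one call and a deletion makes none. Since $|\Delta|\le n$ and $\|\Delta\|\le m$, Theorem 4 gives (a), and (b) is immediate.

For (c), each update makes at most one failing call, which we charge to that update. Each constraint $e$ has at most one successful call, which we charge to the addition of $e$. During that call every member of $C$ is older than $e$, so $C\cup\{e\}$ is part of the system as it stood just after $e$ was added. Every update thus pays for at most two calls, each costing $O(m+n\log n)$ for that update's own $m$ and $n$. $\square$

## 6 Previous Work

### Constraint Systems

The graph representation, and the equivalence of infeasibility with the existence of a negative cycle, are classical; see Pratt [10]. We did not assume this equivalence. Its easy direction is (F2), and the other comes out of Theorem 3.

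Moving a set of variables by a common amount is also an old idea. It underlies Minty's string model of shortest paths [7], the ball-and-string algorithm of Narváez, Siu and Tzeng [9], and Murota and Shioura's account of Dijkstra's algorithm as steepest ascent [8]. The invariant $(*)$ is in this tradition. Here, however, the common shift occurs only in the proof, so we need not show that a heap simulates a moving set.

### Incremental Algorithms

Figure 1 is essentially the algorithm of [11]. It is closest to the formulation of Cotton and Maler [1], reproduced as Algorithm 1 of [6], which already selects the largest violation. That formulation keeps both the old and the new assignment, tests that a variable is still unchanged before updating its key, and stops on reaching $u$. Theorem 2 makes all three devices unnecessary. As we recall it, the analysis in [1] shows that the extracted keys are monotone, interprets keys through path lengths, and then verifies the output assignment. In our proof the output is a solution by the loop condition, and the sizes of different repairs enter only through $(*)$.

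The proof in [11] is based on distances, as is the recent short proof of Geis et al. [4, Observation 5 and Lemmas 6–9]. Besides a negative-cycle test and a count of heap operations, such a proof needs four facts:

1. Rescaling by the old solution gives nonnegative lengths and preserves shortest paths [2].
2. Dijkstra's algorithm computes distances correctly.
3. The assignment built from these distances satisfies every constraint.
4. The search can be confined to the variables that change.

Karczmarz [5, Lemma 14] uses the first three to obtain the $O(m+n\log n)$ bound, for the more general operation of adding many edges at one vertex.

Theorem 2 replaces all four facts, including the correctness of Dijkstra's algorithm, which those proofs import. This is the sense in which the present proof is simpler. We have not seen the theorem derived from $(*)$ elsewhere.

Section 5 claims no new idea. The waiting set is from [11], and the use of arrival order in the charging argument is from [5, Lemma 12].

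## 7 Extensions

Nothing in this section is needed for Theorem 1.

**The same solution.** Our bound (a) concerns the same set $\Delta$ as the bound in [11]. Let $D_0$ and $D$ be the assignments before and after a successful call, and let $\mathrm{dist}$ denote distance in $C$. Then

$$D(x)=\min\bigl(D_0(x),\;D_0(u)+c+\mathrm{dist}(v,x)\bigr), \tag{1}$$

which is the assignment defined in [11, equation (2)]. For "$\le$", use $D\le D_0$ and sum the constraints along $e$ and any path from $v$ to $x$. For "$\ge$", we may assume that $x$ was lowered. Then $D(v)=D_0(u)+c$, and tracing repaired edges backward, as in Theorem 3, gives a tight path from $v$ to $x$.

**Dijkstra's algorithm as a consequence.** Suppose all lengths in $C$ are nonnegative. Take $D_0=0$, let $u$ be a new variable, and let $c=-M$, where $M$ exceeds the sum of all lengths. No edge enters $u$, so the call succeeds. By (1), it computes $\mathrm{dist}(v,x)-M$ for every $x$ reachable from $v$. Thus $(*)$ also proves the $O(m+n\log n)$ bound for single-source shortest paths with nonnegative lengths.

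**Further questions.** Two later results go beyond Theorem 1 and are not reproved here. Karczmarz [5] makes the bound in (c) worst-case by maintaining a minimum-cost circulation. Zhou and Müller [12] search in both directions to reduce the number of variables changed. It would be interesting to know whether an invariant like $(*)$ shortens either argument.
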